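\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assmp}{Assumption}
\newtheorem{example}{Example}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dist}{\mathtt{D}}

\title{Provable Consistency of BIC for the Order of Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian information criterion (BIC) almost surely recovers the order of a Markov chain, even when no upper bound on that order is known. We study the long-standing question of whether it also recovers the number of states of a hidden Markov model (HMM). An overfitted HMM is not identifiable and may forget its past arbitrarily slowly, and the general bounds on its likelihood are too large to be absorbed by the BIC penalty. Our approach parallels an idea from multi-task reinforcement learning: when many tasks share a structure, one should bracket their \emph{joint} model class, which can be much smaller than the product of the individual classes. We first regard blocks of one trajectory as tasks. For every stationary ergodic HMM on a finite alphabet and every fixed candidate order, we prove that the maximal log-likelihood ratio is almost surely $O((\log\log n)^4)$, where the previous general bound was $O(\log n)$. We then regard hidden states as tasks and exclude all large orders at once. Together, these results show that BIC is strongly consistent, with no bound on the order, no identifiability condition, and no lower bound on any transition or emission probability.
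\end{abstract}

\section{Introduction}

Hidden Markov models are a basic description of sequences whose dependence passes through an unobserved state. They are used in speech recognition, genomics, ecology and partially observed control. To fit one, the user must choose the number of hidden states, called the order. A common choice is the Bayesian information criterion \citep{schwarz}, which subtracts $\frac12\log n$ per free parameter from the maximal log-likelihood of $n$ observations. For fully observed Markov chains, \citet{cs00} proved that this rule eventually selects the true order.

The corresponding statement for HMMs has been open for more than two decades; see \citet{gb03}, \citet[Chapter 15]{cmr} and \citet{gassiat18}. To our knowledge, it is unresolved even when an upper bound on the order is given:
\begin{center}
\textit{Does BIC identify the order of every ergodic hidden Markov model on a finite alphabet?}
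\end{center}
There are two difficulties. First, \textit{an overfitted model has no usable local expansion}. Many parameters describe the true process. Near them lie models that switch states very rarely, and models whose filter never forgets its initial condition. Bounds that ignore this geometry charge $\frac12\log n$ for every parameter of the larger model, while BIC compensates only for the additional parameters. Second, \textit{infinitely many orders compete}. An estimate for each fixed order does not rule out overfitting by an order that grows with $n$.

We answer the question affirmatively. Our argument has a parallel in the analysis of multi-task predictive state representations by \citet{huang}. They control the pooled likelihood of several tasks by the bracketing number of the joint model class. They show that this number drops when the tasks are tied together, for instance by a constraint or by lying in the span of a few core tasks. We find both situations inside a single HMM trajectory. Our contributions are as follows.

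\begin{enumerate}[topsep=0pt,leftmargin=*]
\item For the first difficulty, we treat consecutive blocks of observations as tasks. We show that, on typical data, the likelihoods of all $k$-state models are dominated by the sum of the likelihoods of $\exp(O((\log\log n)^4))$ non-random \emph{core models} (Theorem~\ref{thm:core}). Hence, when the order is bounded, penalties far smaller than BIC are already consistent (Corollary~\ref{cor:bounded}).
\item For the second difficulty, we treat the hidden states as tasks, each with its own transition and emission law. Agreement with the observed autocovariances constrains these tasks jointly. For all large orders, the constraint saves any prescribed power of $n$ over the product bound (Proposition~\ref{prop:large}).
\item Combining the two estimates, we prove that BIC, maximized over all orders and over the full parameter space, is strongly consistent (Theorem~\ref{thm:bic}).
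\end{enumerate}

\section{Related Work}

\textbf{Order estimation for HMMs:} \citet{finesso}, \citet{kieffer} and \citet{ln94} constructed consistent estimators from universal coding inequalities. The closest result to ours is that of \citet{gb03}. They proved strong consistency of penalized maximum likelihood without a bound on the order, for a penalty of order $k^3\log n$. The BIC penalty has order $k^2\log n$. \citet{gk00} showed that the likelihood ratio statistic of an overfitted HMM can diverge. Other consistent procedures replace the likelihood by a marginal likelihood or a least squares criterion \citep{gassiat02,lehericy}, or use priors that penalize slow mixing \citep{gr14}. General mixture arguments give consistency for almost every parameter \citep{bry}. Our results concern BIC itself and hold for every ergodic source in the model.

\textbf{Small penalties:} Penalties of order $\log\log n$ are known to suffice for Markov chains \citep{vh11} and for location mixtures \citep{gvh13}. Those proofs use the local geometry of the one-step densities. For an HMM these densities depend on the whole past, and we take a different route.

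\textbf{Sources of the techniques:} Bracketing bounds for likelihoods are classical \citep{vdg}. They were applied to operator representations of partially observed systems by \citet{omle}, and to joint classes by \citet{huang}. Our viewpoint resembles that of the latter paper, but we do not use its theorems. The alternative between decay of exterior powers and isometric dynamics has an asymptotic counterpart for quantum trajectories \citep{mk06,bfpp}. Richardson iteration for matrix products comes from space-bounded derandomization \citep{akmpsv}. We also use probabilistic polynomials for conjunctions \citep{tarui,abfr} and barycentric spanners \citep{ak08}.

\section{Preliminaries}

\textbf{Notations.} We write $[k]=\{1,\dots,k\}$. Vectors are rows, except for the all-ones column $\one$. Their norms are $|\cdot|_1$ and $|\cdot|_2$, and $e_x$ is a coordinate vector. For a matrix, $s_1\ge s_2\ge\cdots$ are the singular values, $\|\cdot\|=s_1$, $\|\cdot\|_F$ is the Frobenius norm, and $V^+$ is the pseudoinverse of $V$. Concatenation of words is written $ww'$, and $|w|$ is the length of $w$. Logarithms are natural unless a base is shown.

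\subsection{The hidden Markov model}

Let $\Yc$ be an alphabet of size $\ell\ge2$. The set $\Theta_k$ consists of all pairs $\theta=(Q,G)$ of stochastic matrices, of sizes $k\times k$ and $k\times\ell$. Zero entries are allowed. In state $x$ the model emits a symbol from $G(x,\cdot)$ and moves according to $Q(x,\cdot)$. For a word $w=y_1\cdots y_t$, put
\[
M_\theta(y)=\operatorname{diag}(G(\cdot,y))\,Q,\qquad
M_\theta(w)=M_\theta(y_1)\cdots M_\theta(y_t),\qquad
\Pb_{x,\theta}(w)=e_xM_\theta(w)\one .
\]
Thus $\Pb_{x,\theta}$ is the law of the output when the initial state is $x$. Other initial distributions give mixtures of these laws.

\begin{assmp}\label{as:erg}
The observations $Y_1,Y_2,\dots$ have a stationary ergodic law $\Pb_*$ generated by a stationary HMM. The order $k_*$ is the least number of states of such an HMM.
\end{assmp}

A stationary HMM is a mixture of the stationary HMMs on its closed classes. By ergodicity, each component of positive weight generates $\Pb_*$, so a minimal representation is irreducible. We fix one. Its hidden chain is $(Z_t)$, its stationary law is $\pi_*$, and its output law from state $z$ is $\Pb_z$. The chain may be periodic. We set $\kappa=1/\min_z\pi_*(z)$.

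\subsection{Order estimation}

The dimension of $\Theta_k$ is $d_k=k(k-1)+k(\ell-1)$. A penalized likelihood estimator is any maximizer over $k$ of
\begin{equation}\label{eq:crit}
\max_{x\in[k],\,\theta\in\Theta_k}\log\Pb_{x,\theta}(Y_{1:n})-\mathrm{pen}(n,k).
\end{equation}
BIC is the choice $\mathrm{pen}(n,k)=\frac12d_k\log n$. An estimator is \emph{strongly consistent} if, almost surely, it equals $k_*$ for all large $n$. The quantity to be controlled is
\[
\Lambda_{n,k}=\max_{x\in[k],\,\theta\in\Theta_k}\log\frac{\Pb_{x,\theta}(Y_{1:n})}{\Pb_*(Y_{1:n})}.
\]
Note that $\Lambda_{n,k_*}\ge0$.

\subsection{Brackets for the parameter space}

An \emph{upper bracket} for a family of laws is a function on words that dominates each of them. By Markov's inequality, the logarithm of its total mass bounds the log-likelihood ratio of the family in probability.

A first system of brackets comes from rounding. In each row of $Q$ and $G$, of length $m$ say, round the entries up to multiples of $1/(mn)$ and renormalize. The normalizing factor is at most $1+1/n$. This gives a grid $\Gc_n\subset\Theta_k$, of size $n^{O(1)}$ for fixed $k$, such that every $\theta\in\Theta_k$ has a $\theta'\in\Gc_n$ with
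\begin{equation}\label{eq:grid}
\Pb_{x,\theta}(w)\le e^2\,\Pb_{x,\theta'}(w)\qquad\text{for all $x$ and all }|w|\le n.
\end{equation}
These brackets give $\Lambda_{n,k}=O(\log n)$. We improve on them by requiring domination only on words that are typical for $\Pb_*$.

\section{Order estimation with a known bound}

We describe the construction of a smaller bracket in Section~\ref{sec:con}, state its guarantee in Section~\ref{sec:res}, and give examples in Section~\ref{sec:ex}.

\subsection{Construction: core models}\label{sec:con}

Cut a stretch of the data into $R$ blocks of length $b$. Each block is a task, and all tasks share the parameter $\theta$. The matrix of the stretch is a polynomial of degree $R$ in the matrices of the blocks. We show that at most scales the degree can be lowered to a power of $\log n$, with negligible error. The construction is used only in the analysis and has three steps.

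\textbf{Discrete labels for the tasks} (Appendix~\ref{app:op}): The effective rank of $M_\theta(Y_{1:t})/\Pb_*(Y_{1:t})$ drops at no more than $k$ time scales. Away from those scales, a typical block acts almost isometrically on a subspace of $\ell_1^k$. The unit ball of this subspace is a polytope, so it has finitely many symmetries. Each interior block can therefore be summarized by one of boundedly many labels.

\textbf{Low degree through the joint class} (Appendix~\ref{app:poly}): The product of the $R$ label sets is exponentially large. But the tasks share $\theta\in\Gc_n$, so on given data only $n^{O(1)}$ label strings occur. On so few strings, the product of the labels is computed by a polynomial of polylogarithmic degree. An error-reduction identity then makes the approximation precise, and corrects the few blocks on which the labels fail.

\textbf{Selection of core models} (Appendix~\ref{app:core}): Passing through $O(\log\log n)$ scales places the likelihoods close to a small number of low-dimensional spaces of functions of $\theta$. These spaces do not depend on the data. Their interpolation points are the core models.

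\subsection{Main theoretical result}\label{sec:res}

\begin{theorem}\label{thm:core}
Under Assumption~\ref{as:erg}, fix $k\ge1$. There is a constant $C$, depending on $k$, $\ell$ and $\Pb_*$, such that for all large $n$ there is a non-random set $\Cc_n\subset\Theta_k$ with $\log|\Cc_n|\le C(\log\log n)^4$ and the following property. With probability at least $1-1/n$, for all $t\le n$,
\begin{equation}\label{eq:bracket}
\max_{x,\,\theta\in\Theta_k}\Pb_{x,\theta}(Y_{1:t})\le e^2\Big(\Pb_*(Y_{1:t})+\sum_{\theta\in\Cc_n}\sum_{x\in[k]}\Pb_{x,\theta}(Y_{1:t})\Big).
\end{equation}
In addition, almost surely,
\begin{equation}\label{eq:loglog}
\limsup_{n\to\infty}\frac{\Lambda_{n,k}}{(\log\log n)^4}\le C .
\end{equation}
\end{theorem}

\begin{coro}\label{cor:bounded}
Under Assumption~\ref{as:erg}, let $\bar k\ge k_*$ and $\mathrm{pen}(n,k)=\omega_nf(k)$. Suppose that $f$ is strictly increasing, $\omega_n/(\log\log n)^4\to\infty$ and $\omega_n/n\to0$. Then the maximizer of \eqref{eq:crit} over $k\le\bar k$ is strongly consistent.
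\end{coro}

\textbf{Benefits of the joint class:} Coding inequalities give $\Lambda_{n,k}\le(d_k/2+O(1))\log n$ \citep{gb03}. To separate $k$ from $k_*$, BIC has only $\frac12(d_k-d_{k_*})\log n$ available. Theorem~\ref{thm:core} shows that the coefficient of $\log n$ is in fact zero, so any positive multiple of the BIC penalty works when the order is bounded. The rate in \eqref{eq:loglog} cannot in general be smaller than $\log\log n$, as the law of the iterated logarithm shows for fair coin tosses and $k=1$. We do not claim that the exponent $4$ is optimal.

\subsection{Examples of models covered}\label{sec:ex}

\begin{example}[Rare switching]
A candidate may contain several groups of states, with switching probabilities anywhere between a constant and $1/n$, or smaller. Such candidates have no common mixing time. They all belong to $\Theta_k$, and the construction allows each to have its own time scales.
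\end{example}

\begin{example}[Hidden parity]
A candidate state may record the parity of the number of ones emitted so far. The hidden chain can then mix quickly, although the initial parity is never forgotten once the observations are given. Blocks act on the two parities by permutations. The labels in our construction keep track of such actions.
\end{example}

\begin{example}[Controlled systems]
Run a finite, time-homogeneous, partially observable Markov decision process under a fixed finite-state controller. The action--observation pairs form an HMM on an enlarged state space, usually with many zero transitions. Theorem~\ref{thm:core} applies whenever this process is stationary and ergodic.
\end{example}

\section{Order estimation without a bound}

The constant in Theorem~\ref{thm:core} depends on $k$, so large orders need a separate argument. Given the hidden path, the likelihood factors over the hidden states, each of which poses its own multinomial estimation task. The classical coding bound pays for every such task separately. However, models that explain the data must reproduce its first $J$ autocovariances, and this ties the rows of $Q$ and $G$ together. We show that, for $k$ of order $J^2$ or more, the parameters that meet this constraint or mix slowly have volume at most $e^{O(k^2)}n^{-J/8}$. Since $J$ is arbitrary, this gives the following bound.

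\begin{prop}\label{prop:large}
Under Assumption~\ref{as:erg}, there is a non-random $k_0>k_*$ such that, almost surely, for all large $n$,
\[
\Lambda_{n,k}<\tfrac12(d_k-d_{k_*})\log n\qquad\text{for every }k\ge k_0 .
\]
\end{prop}

\begin{theorem}\label{thm:bic}
Under Assumption~\ref{as:erg}, the maximizer of \eqref{eq:crit} over all $k\ge1$ with $\mathrm{pen}(n,k)=\frac12d_k\log n$ is strongly consistent.
\end{theorem}

\textbf{Scope of the guarantee:} Theorem~\ref{thm:bic} is the hidden Markov counterpart of the theorem of \citet{cs00}. The true model may have zeros, equal emission rows or a singular transition matrix. The proof, in Appendix~\ref{app:bic}, uses only upper bounds for the wrong orders and the inequality $\Lambda_{n,k_*}\ge0$. It therefore also applies when the likelihood is maximized over stationary initial distributions only.

\section{Conclusion}

We proved that BIC identifies the order of every stationary ergodic HMM on a finite alphabet. Both parts of the proof replace a product of individual model classes by a smaller joint class, first over blocks of time and then over hidden states. Our results concern exact maximum likelihood, and the constants are not explicit. We leave open whether $(\log\log n)^4$ can be replaced by $\log\log n$, and whether the results extend to continuous observations.

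\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Properties of HMM Operators}\label{app:op}

In Appendices~\ref{app:op}--\ref{app:core}, $k$ is fixed. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $k$, $\ell$ and the true model. Constants without a subscript may change from line to line. For $\Pb_*(w)>0$ put
\[
A_\theta(w)=M_\theta(w)/\Pb_*(w).
\]
We drop $\theta$ when it is fixed. Since the $M(y)$ are nonnegative and sum to a stochastic matrix,
\begin{equation}\label{eq:mass}
\sum_{|w|=t}\|M(w)\|\le k,\qquad \sum_{y}|\mu M(y)|_1\le|\mu|_1\quad(\mu\in\Rb^k).
\end{equation}
Since $\Pb_z\le\kappa\Pb_*$, we also have $\Pb_*(ww')\le\kappa\Pb_*(w)\Pb_*(w')$.

We first define the times at which the effective rank drops. For $r\in[k]$, let
\[
\phi_r(t)=\sum_{|w|=t}\Pb_*(w)^{1/2}\Big(\prod_{i\le r}s_i(M_\theta(w))\Big)^{1/(2r)},\qquad
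T_r(\theta)=\inf\Big\{t\ge1:\phi_r(t)\le\frac1{2\sqrt\kappa}\Big\}.
\]
Set $T_0=\infty$, $T_{k+1}=1$ and $s_{k+1}=0$. As $\phi_{r+1}\le\phi_r$, we have $T_{k+1}\le T_k\le\dots\le T_0$.

\begin{lemma}[Effective rank]\label{lem:rank}
There is $c_0\in(0,1)$ such that for all $\theta\in\Theta_k$ and $r\in[k]$:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $\Eb\big[s_r(A(Y_{1:t}))^{1/2}\big]\le\sqrt k\,2^{-\lfloor t/T_r\rfloor}$ for all $t\ge0$;
\item for $0\le t<T_r$, with probability at least $c_0$, the $r$ largest singular values of $A(Y_{1:t})$ lie in $[c_0,1/c_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=\prod_{i\le r}s_i(A(Y_{1:t}))^{1/(2r)}$. Then $\phi_r(t)=\Eb U$, and $\Eb U^2\le\Eb\|A(Y_{1:t})\|\le k$ by \eqref{eq:mass}. The product of the $r$ largest singular values is submultiplicative, so $\phi_r(t+t')\le\sqrt\kappa\,\phi_r(t)\phi_r(t')$. Iterating this and using $s_r^{1/2}\le U$ gives (a).

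For (b), we have $\Eb U>1/(2\sqrt\kappa)$. By the Paley--Zygmund inequality, $U\ge1/(4\sqrt\kappa)$ with probability at least $1/(16\kappa k)$. By Markov's inequality, $s_1>32\kappa k^2$ with probability at most $1/(32\kappa k)$. On the remaining event, $s_r\ge U^{2r}/s_1^{r-1}$ is bounded below.
\end{proof}

Let $\mathcal N_r$ be the compact set of $r\times k$ matrices whose $r$ singular values lie in $[c_0,1/c_0]$. For $N\in\mathcal N_r$, define the \emph{distortion} of an $r\times k$ matrix $V$ by
\[
\Dist_N(V)=\sup_{|\mu|_2\le1}\big|\,|\mu V|_1-|\mu N|_1\big| .
\]
If $\Dist_N(V)\le c_0/2$, the singular values of $V$ lie in a fixed interval $[c,C]$. The next lemma finds a history after which further observations cause little distortion.

\begin{lemma}[Near isometry]\label{lem:iso}
Let $r\in[k]$ and $\eta\in(0,1)$. Let $L,T$ be positive integers with $T\le T_r(\theta)$ and $L\le\eta^{k+3}T$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, independently of $Y$, and put $u=Y_{1:\tau}$. With probability at least $c_0/2$, the word $u$ has the following property: there is $N\in\mathcal N_r$ such that, for each $l\le L$,
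\begin{equation}\label{eq:witness}
\Pr_{w\sim\Pb_*(\cdot|u),\ |w|=l}\left[\Dist_N\!\left(\frac{NM(w)}{\Pb_*(w|u)}\right)>C\eta\right]\le C\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Fc_t=\sigma(Y_{1:t})$. For $\mu$ in the Euclidean unit ball of $\Rb^k$, the process $W_t(\mu)=|\mu A(Y_{1:t})|_1$ is a nonnegative supermartingale by \eqref{eq:mass}. So is its square root. Put $\Delta_t(\mu)=\sqrt{W_t}-\Eb[\sqrt{W_{t+L}}\mid\Fc_t]\ge0$. Telescoping gives $\Eb\Delta_\tau(\mu)\le k^{1/4}L/T$. For $l\le L$,
\begin{equation}\label{eq:hell}
\Eb\big[(\sqrt{W_{t+l}}-\sqrt{W_t})^2\mid\Fc_t\big]
\le2\sqrt{W_t}\big(\sqrt{W_t}-\Eb[\sqrt{W_{t+l}}\mid\Fc_t]\big)
\le2\sqrt{W_t}\,\Delta_t .
\end{equation}
Take an $\eta$-net of the unit ball that contains the coordinate vectors and has $O(\eta^{-k})$ points. By Markov's inequality, the sum of $\Delta_\tau(\mu)$ over the net is at most $C\eta^3$ with probability at least $1-c_0/2$. With probability at least $c_0/2$, this event and that of Lemma~\ref{lem:rank}(b) both occur. Fix such a word $u$.

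By \eqref{eq:hell} and Chebyshev's inequality, with conditional probability $1-O(\eta)$ we have $|W_{\tau+l}(\mu)-W_\tau(\mu)|=O(\eta)$ on the whole net. The coordinate vectors then give $\|A(uw)\|\le C$. Both functions of $\mu$ are thus $C$-Lipschitz, and the estimate extends to the ball. Let the rows of $O$ be the $r$ leading left singular vectors of $A(u)$, and take $N=OA(u)$. Then $N\in\mathcal N_r$ and $NM(w)/\Pb_*(w|u)=OA(uw)$, which proves \eqref{eq:witness}.
\end{proof}

The following lemma uses the fact that the unit ball of $\ell_1^k$ is a polytope.

\begin{lemma}[Finitely many labels]\label{lem:rigid}
There are $\alpha\in(0,1]$ and $c_1>0$ such that the following holds for all sufficiently small $\epsilon>0$ and all $N\in\mathcal N_r$. There are $r\times r$ matrices $g_1=I,g_2,\dots,g_K$ with $K\le C$, $\|g_a\|\le C$ and $\|g_a-g_{a'}\|_F\ge c_1$ for $a\ne a'$, such that every $g$ with $\Dist_N(gN)\le\epsilon$ satisfies $\|g-g_a\|_F\le\epsilon^\alpha$ for some $a$.
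\end{lemma}

\begin{proof}
The matrices with $\Dist_N(gN)=0$ form the isometry group of the norm $\mu\mapsto|\mu N|_1$, and their norms are bounded uniformly in $N$. The group acts faithfully on the facets of the unit ball, of which there are at most $2^k$. Hence each element other than $I$ has an eigenvalue that is a nontrivial root of unity of order at most $(2^k)!$. Applying this to $g'g^{-1}$ shows that distinct isometries $g,g'$ satisfy $\|g-g'\|_F\ge2c_1$ for a constant $c_1>0$.

Consider the compact semialgebraic set of triples $(N,g,g')$ with $N\in\mathcal N_r$, $\Dist_N(gN)\le1$, $\Dist_N(g'N)\le1$ and $\|g-g'\|_F\le c_1$. On this set, the continuous semialgebraic function $\Dist_N(gN)+\Dist_N(g'N)$ vanishes only where $g=g'$. By Lemma~\ref{lem:cited}(a), for some $\alpha\in(0,1]$,
\[
\|g-g'\|_F\le C\big(\Dist_N(gN)+\Dist_N(g'N)\big)^{2\alpha}
\]
throughout the set. Now let the $g_a$ be a maximal $c_1$-separated subset, containing $I$, of the bounded set $\{g:\Dist_N(gN)\le\epsilon\}$. For small $\epsilon$ we have $C(2\epsilon)^{2\alpha}\le\epsilon^\alpha$.
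\end{proof}

\section{Polynomial Approximation over the Joint Class}\label{app:poly}

From now on $n$ is large and $\lambda=\log n$.

A \emph{segment} is a run $w=Y_{t:t'}$ at a fixed position in $Y_{1:n}$. Its \emph{record} is $(Z_{t:t'+1},Y_{t:t'})$. By the Markov property, the law of a record, given the records of earlier non-overlapping segments, is at most $\kappa$ times its unconditional law. Let $p(w)$ be the probability that the true HMM, started in the realized state $Z_t$, emits $w$ and arrives in the realized state $Z_{t'+1}$. For adjacent segments $w,w'$ and any function $f\ge0$ on words,
\begin{equation}\label{eq:p}
p(w)p(w')\le p(ww')\le\kappa\Pb_*(ww'),\qquad
\Eb\frac{f(w)}{p(w)}\le k_*\sum_{|v|=|w|}f(v).
\end{equation}
By \eqref{eq:mass}, \eqref{eq:p} and a union bound, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which
\begin{equation}\label{eq:omega}
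\|A_\theta(w)\|\le n^C\quad\text{and}\quad\Pb_*(w)\le n^Cp(w)
\qquad\text{for all segments $w$ and all }\theta\in\Gc_n .
\end{equation}
On $\Omega_n$, splitting a segment into $m$ pieces gives
\begin{equation}\label{eq:split}
\Pb_*(w_1)\cdots\Pb_*(w_m)\le\kappa n^{Cm}\,\Pb_*(w_1\cdots w_m).
\end{equation}

A polynomial has \emph{size} at most $q\ge1$ if its degree is at most $q$ and the absolute values of its coefficients sum to at most $e^q$. For matrix-valued polynomials this is required of each entry. Composing polynomials of sizes $q$ and $q'$ gives size at most $2qq'$. At arguments bounded by $n^C$, a polynomial of size $q$ has absolute value at most $e^{O(q\lambda)}$. Changing those arguments by at most $\delta\le1$ changes the value by at most $\delta e^{O(q\lambda)}$.

\begin{definition}[Quiet scale]
Let $C_*=2+14(k+3)/\alpha$. A tuple of integers $(r,b,R,T)$ is \emph{admissible} if $0\le r\le k$, $b\ge1$, $R\ge\lambda$ and $bR^{C_*}\le T\le n$. A parameter $\theta\in\Gc_n$ is \emph{quiet} for this tuple if $\lambda^2T_{r+1}(\theta)\le b$ and $T\le T_r(\theta)$.
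\end{definition}

\begin{lemma}[Rough approximation]\label{lem:rough}
For each admissible tuple, there is a non-random partition of the quiet parameters into $O(\lambda)$ classes, and a non-random vector $\xi(\theta)$ of bounded dimension and norm for each quiet $\theta$, with the following property. For each class $S$ and each segment $w=w_1\cdots w_j$ made of $j\le R$ blocks of length $b$, there is a polynomial $F_w$ of size at most $\lambda^C$, determined by $S$ and the record of $w$, such that for each $\theta\in S$,
\[
\Pr\Big[\big\|A_\theta(w)-F_w\big(\xi(\theta),A_\theta(w_1),\dots,A_\theta(w_j)\big)\big\|>R^{-6}\Big]\le R^{-6}.
\]
\end{lemma}

\begin{proof}
The case $j=1$ is trivial. If $r=0$, take $F_w=0$. By Lemma~\ref{lem:rank}(a), the failure probability is then at most $R^3\sqrt k\,2^{-\lfloor\lambda^2\rfloor}\le R^{-6}$. So let $r\ge1$ and $j\ge2$. Put $\eta=R^{-14/\alpha}$ and $L=2Rb$. Then $L\le\eta^{k+3}T$, and in particular $\eta\ge1/n$.

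\textbf{Step 1: common histories.} The law of $u$ in Lemma~\ref{lem:iso} does not depend on $\theta$. By independent sampling and a union bound over $\Gc_n$, there is a fixed list of $O(\lambda)$ words such that each quiet $\theta$ satisfies \eqref{eq:witness} for some $u$ in the list and some $N\in\mathcal N_r$. Assign such a pair $(u,N)$ to each $\theta$.

After $u$, some true state has conditional probability at least $1/k_*$. By irreducibility, for each true state $z$ there is a word $v_z$, depending only on $u$ and $z$, with $|v_z|<k_*$ and
\begin{equation}\label{eq:conn}
\Pb_*(v_zv\mid u)\ge c\,\Pb_z(v)\qquad\text{for all words }v .
\end{equation}
Put $N_z=NM(v_z)$, so that $\|N_z\|\le C$. Let $z_h$ be the true state at the start of $w_h$. For $1\le h\le i\le j$, define
\[
\psi_{h,i}=\Pb_*(v_{z_h}w_h\cdots w_i\mid u),\qquad
V_{h,i}=\frac{N_{z_h}M(w_h\cdots w_i)}{\psi_{h,i}},\qquad
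\rho_{h,i}=\frac{\Pb_*(w_i)\,\psi_{h,i-1}}{\psi_{h,i}},
\]
with the conventions $\psi_{h,h-1}=1$ and $V_{h,h-1}=N_{z_h}$. Then
\begin{equation}\label{eq:rec}
V_{h,i}=\rho_{h,i}\,V_{h,i-1}A(w_i).
\end{equation}
Write $V_i=V_{i,i}$, $w'=w_2\cdots w_j$ and $\beta=\Pb_*(w_1)\psi_{1,j}/(\psi_{1,1}\Pb_*(w))$. The scalars $\psi_{h,i}$, $\rho_{h,i}$ and $\beta$ depend on $\theta$ only through $u$.

Call $\theta$ \emph{regular} for the record if, for all $h\le i$,
\begin{enumerate}[label=(R\arabic*),topsep=2pt,itemsep=0pt]
\item $\Dist_N(V_{h,i})\le C\eta$, with the constant of \eqref{eq:witness};
\item $\rho_{h,i}\le n$, $\|A(w_i)\|\le n$ and $s_{r+1}(A(w_i))\le n^{-10}$;
\item $\beta\le n$, $\beta\|A(w_1)\|\le R^7$ and $\Pb_*(w_1)\|M(w')\|/\Pb_*(w)\le n$.
\end{enumerate}
By \eqref{eq:witness} and \eqref{eq:conn}, (R1) fails with probability $O(R^2\eta)$. Inequality \eqref{eq:conn} also gives $\Eb\rho_{h,i}\le C$. With \eqref{eq:mass} and Lemma~\ref{lem:rank}(a), this shows that (R2) fails with probability $O(R^2/n)$. For fixed $z_1$ and $w_1$, the ratio $\psi_{1,j}/\psi_{1,1}$ is a probability distribution in $w'$. So the three quantities in (R3) have expectations at most $k_*$, $kk_*$ and $k$. Altogether, each $\theta$ is regular with probability $1-O(R^{-7})$.

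\textbf{Step 2: reduction to $r\times r$ matrices.} Let $\theta$ be regular. By (R1), every $V_{h,i}$ has singular values in $[c,C]$. Let $\Pi_i=V_i^+V_i$, and let $\Pi_i'$ project onto the $r$ leading right singular vectors of $A(w_i)$. By \eqref{eq:rec} and (R2), $\|V_{h,i}(I-\Pi_i')\|=O(n^{-9})$. The two orthogonal projections have the same rank, so the case $h=i$ gives $\|\Pi_i-\Pi_i'\|=\|\Pi_i(I-\Pi_i')\|=O(n^{-9})$. Therefore
\begin{equation}\label{eq:proj}
\|V_{h,i}(I-\Pi_i)\|=O(n^{-9}),\qquad\|A(w_1)(I-\Pi_1)\|=O(n^{-8}).
\end{equation}
Define $\Sigma_i=V_{1,i}V_i^+$ and $\sigma_i=V_{i,i+1}V_{i+1}^+$. These matrices are bounded, $\Sigma_1=I$, and
\begin{equation}\label{eq:fac}
V_{1,i}=\Sigma_iV_i+O(n^{-9}),\qquad V_{i,i+1}=\sigma_iV_{i+1}+O(n^{-9}).
\end{equation}
For $|\mu|_2\le1$, (R1) and \eqref{eq:fac} give
\[
|\mu\Sigma_iN|_1=|\mu\Sigma_iV_i|_1+O(\eta)=|\mu V_{1,i}|_1+O(\eta)=|\mu N|_1+O(\eta).
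\]
The same argument applies to $\sigma_i$. Thus $\Dist_N(\Sigma_iN)\le C_1\eta$ and $\Dist_N(\sigma_iN)\le C_1\eta$ for a constant $C_1$.

Next, \eqref{eq:rec}, \eqref{eq:fac} and (R2) give
\[
V_{1,i+1}=\frac{\rho_{1,i+1}}{\rho_{i,i+1}}\,\Sigma_iV_{i,i+1}+O(n^{-7}).
\]
Both $V_{1,i+1}$ and $\Sigma_iV_{i,i+1}$ have distortion $O(\eta)$, so the positive scalar in this equation is $1+O(\eta)$. Multiplying on the right by $V_{i+1}^+$ yields
\begin{equation}\label{eq:cocycle}
\Sigma_{i+1}=\Sigma_i\sigma_i+O(\eta).
\end{equation}
Finally, insert $I=V_1^+V_1+(I-\Pi_1)$ between the factors of $M(w)=M(w_1)M(w')$. By \eqref{eq:proj} and (R3),
\begin{equation}\label{eq:whole}
A(w)=\beta A(w_1)V_1^+V_{1,j}+O(n^{-7}).
\end{equation}

\textbf{Step 3: labels.} For each quiet $\theta$, apply Lemma~\ref{lem:rigid} to its matrix $N$ with $\epsilon=C_1\eta$. Let $a*a'$ be the index of the matrix among $g_1,\dots,g_K$ that is nearest to $g_ag_{a'}$ in Frobenius norm, with ties broken by index. Put two parameters in the same class if they have the same $u$, the same $K$ and the same operation $*$. There are $O(\lambda)$ classes. Let $\xi(\theta)$ list the entries of the $N_z$ and the $g_a$. None of these choices depends on the data.

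For regular $\theta$, each $\sigma_i$ is within $O(\eta^\alpha)$ of a unique $g_{a_i}$. We call $\mathbf a=(a_1,\dots,a_{j-1})$ the label string of $\theta$. Each $\Sigma_i$ likewise has a unique label. By \eqref{eq:cocycle} and the separation of the $g_a$, if $\Sigma_i$ has label $a$ then $\Sigma_{i+1}$ has label $a*a_i$. So $\Sigma_j$ has label $\langle\mathbf a\rangle=(\cdots((1*a_1)*a_2)\cdots)*a_{j-1}$. Since $\eta^\alpha=R^{-14}$, equations \eqref{eq:fac} and \eqref{eq:whole} and condition (R3) give
\begin{equation}\label{eq:formula}
A(w)=\beta A(w_1)V_1^+\,g_{\langle\mathbf a\rangle}V_j+O(R^{-7}).
\end{equation}

\textbf{Step 4: the polynomial.} Fix a class $S$ and a record. If no member of $S$ is regular, set $F_w=0$. Otherwise the scalars $\beta$ and $\rho_{h,i}$, which are common to $S$, are at most $n$. By \eqref{eq:rec}, $V_i$ and $V_{i,i+1}$ are polynomials of size $O(\lambda)$ in $\xi$ and the block matrices. By Lemma~\ref{lem:approx}(b), polynomials of size $\lambda^{O(1)}$ approximate $V_i^+$ and $\sigma_i$ within $O(1/n)$ at all regular $\theta\in S$.

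Let $\tilde\sigma_i$ be the approximation of $\sigma_i$. For regular $\theta$, the number $\|\tilde\sigma_i-g_a\|_F^2$ lies in $[0,c_1^2/9]$ if $a=a_i$, and in $[4c_1^2/9,C]$ otherwise. By Lemma~\ref{lem:approx}(a), polynomials of size $\lambda^{O(1)}$ approximate all the indicators $1\{a_i=a\}$ within $e^{-\lambda^5}$.

Let $\mathcal X$ be the set of label strings of the regular members of $S$. Although there are $K^{j-1}$ strings in all, $|\mathcal X|\le|\Gc_n|\le n^C$. By Lemma~\ref{lem:isolate}, the indicator of each $\mathbf a^\circ\in\mathcal X$ agrees on $\mathcal X$ with a polynomial $\chi_{\mathbf a^\circ}$ of size $O(\lambda^3)$ in the indicators $1\{a_i=a\}$. Hence, for regular $\theta$,
\[
g_{\langle\mathbf a\rangle}=\sum_{\mathbf a^\circ\in\mathcal X}\chi_{\mathbf a^\circ}\,g_{\langle\mathbf a^\circ\rangle}.
\]
Replacing the indicators by their approximations changes this sum by at most $e^{-\lambda^5+O(\lambda^4)}$. Substitute the result and the approximation of $V_1^+$ into \eqref{eq:formula}. This defines a polynomial $F_w$ of size $\lambda^{O(1)}$ whose error is $O(R^{-7})$ at every regular $\theta\in S$. Since $R\ge\lambda$, both the error and the failure probability are at most $R^{-6}$ for large $n$.
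\end{proof}

We now improve the accuracy and make the approximation hold for all parameters simultaneously.

\begin{prop}[Precise approximation]\label{prop:precise}
There is an event $\Omega_n'\subset\Omega_n$ of probability at least $1-1/n$ on which the following holds. For every admissible tuple, every class $S$ and segment $w$ as in Lemma~\ref{lem:rough}, and every $q\ge1$, there is a polynomial $F$ of size at most $q\lambda^C$ such that
\[
\max_{\theta\in S}\big\|A_\theta(w)-F\big(\xi(\theta),A_\theta(w_1),\dots,A_\theta(w_j)\big)\big\|\le e^{-q}.
\]
\end{prop}

\begin{proof}
Fix the tuple, the segment and $\theta\in S$. For $0\le h<i\le j$, write $w_{(h,i]}=w_{h+1}\cdots w_i$. Define block upper triangular matrices $\mathbf M$ and $\widetilde{\mathbf M}$, indexed by $\{0,\dots,j\}$, with identity diagonal blocks and
\[
\mathbf M_{hi}=M(w_{(h,i]}),\qquad\widetilde{\mathbf M}_{hi}=\Pb_*(w_{(h,i]})\,F_{w_{(h,i]}} .
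\]
Here the polynomials of Lemma~\ref{lem:rough} are evaluated at the arguments belonging to $\theta$. The only nonzero off-diagonal blocks of $\mathbf M^{-1}$ are the blocks $-M(w_{h+1})$ in positions $(h,h+1)$. So $\mathbf E=I-\mathbf M^{-1}\widetilde{\mathbf M}$ is strictly upper triangular, with
\[
\mathbf E_{hi}=M(w_{h+1})\widetilde{\mathbf M}_{h+1,i}-\widetilde{\mathbf M}_{hi}.
\]
Since $\widetilde{\mathbf M}=\mathbf M(I-\mathbf E)$, for every $m\ge1$ we have Richardson's identity
\begin{equation}\label{eq:rich}
\mathbf M=\widetilde{\mathbf M}\,(I+\mathbf E+\dots+\mathbf E^{m-1})+\mathbf M\mathbf E^m .
\end{equation}

Call the interval $(h,i]$ \emph{bad} if $\|\mathbf E_{hi}\|>R^{-2}p(w_{(h,i]})$. This event depends only on the record of $w_{(h,i]}$. By Lemma~\ref{lem:rough}, except with probability $2R^{-6}$,
\[
\|\mathbf E_{hi}\|\le R^{-6}\big(\|M(w_{h+1})\|\,\Pb_*(w_{(h+1,i]})+\Pb_*(w_{(h,i]})\big),
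\]
where the empty word has probability one. By \eqref{eq:mass}, \eqref{eq:p} and Markov's inequality, an interval is therefore bad with probability $O(R^{-4})$.

Let $m_0=\lceil\lambda\rceil$. Conditioning on earlier records costs a factor of at most $\kappa$. Hence the probability that there are $m_0$ disjoint bad intervals is at most $(CR^2\cdot\kappa R^{-4})^{m_0}\le\lambda^{-\lambda}$. There are $n^{O(1)}$ choices of tuple, segment and parameter. Let $\Omega_n'$ be the part of $\Omega_n$ on which none of them has $m_0$ disjoint bad intervals. Its probability is at least $1-1/n$ for large $n$.

Work on $\Omega_n'$. By \eqref{eq:p}, \eqref{eq:omega} and the size bound in Lemma~\ref{lem:rough}, every interval, bad or not, satisfies $\|\mathbf E_{hi}\|\le e^{\lambda^C}p(w_{(h,i]})$. The block $(\mathbf M\mathbf E^m)_{0j}$ is a sum of at most $R^m$ products
\[
\mathbf M_{0i_0}\mathbf E_{i_0i_1}\cdots\mathbf E_{i_{m-1}i_m},\qquad0\le i_0<\dots<i_m=j .
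\]
Each contains fewer than $m_0$ bad intervals. By \eqref{eq:p} and \eqref{eq:omega}, for a constant $C_2$,
\[
\frac{\|(\mathbf M\mathbf E^m)_{0j}\|}{\Pb_*(w)}
\le\kappa n^C\,R^m\,R^{-2m}\big(R^2e^{\lambda^C}\big)^{m_0}
\le e^{-m+\lambda^{C_2}} .
\]
Take $m=\lceil q+\lambda^{C_2}\rceil$. Let $F$ be the $(0,j)$ block of the first term on the right of \eqref{eq:rich}, divided by $\Pb_*(w)$. It is the same polynomial for all $\theta\in S$. It is a sum of at most $m(2R)^m$ products, each with at most $2m$ matrix factors of size at most $\lambda^C$. The scalar coefficient of each product is at most $n^{O(m)}$ by \eqref{eq:split}. So $F$ has size at most $q\lambda^{O(1)}$.
\end{proof}

\section{Bounded Order: Proofs of Theorem~\ref{thm:core} and Corollary~\ref{cor:bounded}}\label{app:core}

\subsection{Proof of Theorem~\ref{thm:core}}

\textbf{Step 1: a short sequence of scales.} For $\theta\in\Gc_n$ and $0\le r\le k+1$, let $\hat T_r$ be the largest power of two not exceeding $\min\{T_r(\theta),n\}$. Put $b_0=1$. While $b_i<n$, set $b_{i+1}=R_ib_i$, with $R_i$ chosen as follows.
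\begin{itemize}[topsep=2pt,itemsep=0pt]
\item If some $r\in\{0,\dots,k\}$ satisfies $2\lambda^2\hat T_{r+1}\le b_i$ and $\lfloor(\hat T_r/b_i)^{1/C_*}\rfloor\ge\lambda$, let $R_i=\lfloor(\hat T_r/b_i)^{1/C_*}\rfloor$ and call the stage \emph{quiet}. Such an $r$ is unique.
\item Otherwise let $R_i=\lceil\lambda\rceil$ and call the stage \emph{plain}.
\end{itemize}
At a quiet stage $\hat T_{r+1}<n/2$, and so $T_{r+1}<2\hat T_{r+1}$. Thus $(r,b_i,R_i,\hat T_r)$ is admissible and $\theta$ is quiet for it.

We claim that the number $H$ of stages is $O(\log\lambda)$. Recall that $\hat T_{k+1}=1$ and $\hat T_0>n/2$. So at a plain stage, $b_i$ lies in one of the $k+2$ intervals $[(\lambda+1)^{-C_*}\hat T_r,\,2\lambda^2\hat T_r]$. Every stage multiplies $b_i$ by at least $\lambda$, so there are $O(1)$ plain stages. A quiet stage with index $r$ multiplies $\log(\hat T_r/b_i)$ by at most $1-1/(2C_*)$. At such a stage this logarithm lies in $[1,\lambda]$. The claim follows.

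The sequence of scales depends only on $(\hat T_r)_r$, which takes $O(\lambda^k)$ values. Say that two members of $\Gc_n$ have the same \emph{type} if they share this vector and belong to the same class at every quiet stage. Types are non-random, and there are $\exp(O((\log\lambda)^2))$ of them. Let $\zeta(\theta)$ list the entries of the matrices $M_\theta(y)$ and of the vectors $\xi(\theta)$ from all quiet stages. This non-random vector has $O(\log\lambda)$ coordinates.

\textbf{Step 2: composition.} Fix a type $S$ and work on $\Omega_n'$. At a plain stage, the product of the block matrices is exactly a polynomial of size $O(\lambda^2)$, by \eqref{eq:split}. So the conclusion of Proposition~\ref{prop:precise} holds at every stage.

Say that a segment $w$ has \emph{degree $D$ at precision $q$} if some polynomial in $\zeta(\theta)$ of degree at most $D$ is within $e^{-q}$ of $A_\theta(w)$ for all $\theta\in S$. Its coefficients may depend on the data and on the true hidden states. Segments of length $b_0=1$ have degree $D_0(q)=1$.

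Suppose that all segments of length $b_i$ have degree $D_i(q)$ at precision $q$, for every $q\ge1$. Take a segment of length $jb_i$ with $j\le R_i$, and apply Proposition~\ref{prop:precise} with $q+1$. In the resulting polynomial, replace each block matrix by its approximation at precision $q\lambda^{C_3}$. If the constant $C_3$ is large enough, \eqref{eq:omega} and the size bound show that this adds an error of at most $e^{-q-1}$. So all such segments have degree
\[
D_{i+1}(q)=q\lambda^{C_3}\,D_i(q\lambda^{C_3})
\]
at precision $q$. By induction, $D_i(q)\le(q\lambda^{C_3i})^i$.

Every $t\le n$ can be written as $\sum_{i<H}j_ib_i$ with $0\le j_i\le R_i$. Hence $Y_{1:t}$ is a concatenation of at most $H$ segments of the kinds just treated. Multiply their approximations at precision $q=\lambda^2$, together with the scalar factor that converts the product of their normalizations into that of $Y_{1:t}$. By \eqref{eq:omega} and \eqref{eq:split}, the result is within $e^{-\lambda^2}n^{O(H)}\le1/n$ of $A_\theta(Y_{1:t})$ for all $\theta\in S$. Its degree is at most
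\[
D=H(\lambda^{2+C_3H})^H=\exp\big(O((\log\lambda)^3)\big).
\]

\textbf{Step 3: core models.} Let $\mathcal V_S$ be the space of real functions on $S$ that are polynomials of degree at most $D$ in $\zeta(\theta)$. This space is non-random, and
\[
\dim\mathcal V_S\le(D+1)^{O(\log\lambda)}=\exp\big(O((\log\lambda)^4)\big).
\]
Lemma~\ref{lem:span} gives a non-random set $S^\circ\subset S$ of size $\dim\mathcal V_S$ such that $\max_S|f|\le\sum_{\theta'\in S^\circ}|f(\theta')|$ for all $f\in\mathcal V_S$. On $\Omega_n'$, for all $t\le n$ and $x\in[k]$, the nonnegative function $\theta\mapsto e_xA_\theta(Y_{1:t})\one$ is uniformly within $\sqrt k/n$ of a member of $\mathcal V_S$. Therefore
\[
\max_{\theta\in S}\frac{\Pb_{x,\theta}(Y_{1:t})}{\Pb_*(Y_{1:t})}
\le\sum_{\theta'\in S^\circ}\frac{\Pb_{x,\theta'}(Y_{1:t})}{\Pb_*(Y_{1:t})}+\frac{(|S^\circ|+1)\sqrt k}{n}.
\]
The last term is at most one for large $n$. Let $\Cc_n$ be the union of the sets $S^\circ$ over all types. Then $\log|\Cc_n|=O((\log\log n)^4)$, and \eqref{eq:grid} gives \eqref{eq:bracket}.

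\textbf{Step 4: the almost sure bound.} The right side of \eqref{eq:bracket}, divided by $\Pb_*(Y_{1:t})$, is a nonnegative supermartingale in $t$. By the maximal inequality, for $n=2^m$ with $m$ large,
\[
\Pr\Big[\max_{t\le n}\Lambda_{t,k}>2+\log(1+k|\Cc_n|)+2\log m\Big]\le m^{-2}+2^{-m}.
\]
The Borel--Cantelli lemma gives \eqref{eq:loglog}. \qed

\subsection{Proof of Corollary~\ref{cor:bounded}}

That orders below $k_*$ are rejected is standard; see \citet{gb03}. We include a short proof under our assumption.

\begin{lemma}[Underfitting]\label{lem:under}
If $k<k_*$, then $\limsup_n\Lambda_{n,k}/n<0$ almost surely.
\end{lemma}

\begin{proof}
Under $\Pb_{x,\theta}$, the hidden chain enters a closed class. The frequencies of all words then converge to those of a stationary HMM with at most $k$ states, which cannot be $\Pb_*$. Thus $\Pb_{x,\theta}$ and $\Pb_*$ are mutually singular on infinite sequences, and the Hellinger affinity of their marginals tends to zero. It follows that
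\[
\phi_1(t)\le\sum_x\sum_{|w|=t}\sqrt{\Pb_*(w)\Pb_{x,\theta}(w)}\longrightarrow0 .
\]
Each $\phi_1(t)$ is continuous in $\theta$ and $\Theta_k$ is compact, so $\sup_\theta T_1(\theta)<\infty$. By Lemma~\ref{lem:rank}(a), $\Eb\max_{\theta\in\Gc_n}\|A_\theta(Y_{1:n})\|^{1/2}\le n^Ce^{-cn}$. Markov's inequality, the Borel--Cantelli lemma and \eqref{eq:grid} finish the proof.
\end{proof}

Since $\Lambda_{n,k_*}\ge0$, the criterion \eqref{eq:crit} strictly prefers $k_*$ to $k$ whenever
\begin{equation}\label{eq:prefer}
\Lambda_{n,k}<\mathrm{pen}(n,k)-\mathrm{pen}(n,k_*).
\end{equation}
For the penalties in the corollary, this holds eventually almost surely for each $k\ne k_*$, by Lemma~\ref{lem:under} if $k<k_*$ and by Theorem~\ref{thm:core} if $k>k_*$. Only finitely many orders compete. \qed

\section{Unbounded Order: Proofs of Proposition~\ref{prop:large} and Theorem~\ref{thm:bic}}\label{app:bic}

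In this section constants may depend on $\ell$ and the true model, but \emph{not} on $k$. Put
\[
J=12d_{k_*}+48,\qquad k_0=J(J+3).
\]
Volume in $\Theta_k$ is Lebesgue measure after one coordinate of each row has been deleted. The total volume is at most one.

Fix a symbol $y_0$ and let $f_t=1\{Y_t=y_0\}$. If $Q$ has a unique stationary law $\pi$, let $m_j(\theta)$ be the stationary expectation of $f_1f_{1+j}$ under $\theta$. Let $\mathrm{cov}_j(\theta)=m_j(\theta)-m_0(\theta)^2$. We write $m_j^*$ and $\mathrm{cov}_j^*$ for the true values.

\subsection{Volume of the constrained joint class}

\begin{lemma}\label{lem:vol}
For $k\ge k_0$ and $\epsilon\in(0,1)$,
\[
\operatorname{vol}\big\{\theta\in\Theta_k:\ |\mathrm{cov}_j(\theta)-\mathrm{cov}_j^*|\le\epsilon\text{ for all }j\in[J]\big\}\le e^{Ck^2}\epsilon^{J/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $Q$ is positive. Let $\mathcal H\subset\Rb^k$ be the space of vectors with zero sum, and let $\bar Q$ be the restriction of $\mu\mapsto\mu Q$ to $\mathcal H$, written in an orthonormal basis. Let $o$ be the uniform distribution. The pair $(\bar Q,\,oQ-o)$ is an affine coordinate system for $Q$, with Jacobian $e^{O(k^2)}$. Stationarity reads
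\[
oQ-o=(\pi-o)(I-\bar Q).
\]
For fixed $\bar Q$, passing from $oQ-o$ to $\pi$ thus contributes the factor $|\det(I-\bar Q)|\le2^k$. Moreover $\|\bar Q\|_F^2\le k$. On this ball, Lebesgue measure is at most $e^{Ck^2}$ times the standard Gaussian measure. Put $\gamma_x=G(x,y_0)$. Up to a factor $e^{Ck^2}$, we may therefore integrate over $(\pi,\gamma)$ in the simplex times $[0,1]^k$, with $\bar Q$ an independent standard Gaussian matrix.

Let $\bar\gamma$ be the orthogonal projection of $\gamma$ on $\mathcal H$. Let $\mu_0\in\mathcal H$ have coordinates $\pi_x(\gamma_x-\langle\pi,\gamma\rangle)$, and let $\mu_j=\mu_0\bar Q^j$. Then
\[
\mathrm{cov}_j(\theta)=\langle\mu_j,\bar\gamma\rangle\quad(j\ge1),\qquad
\operatorname{Var}_\pi(\gamma)=\langle\mu_0,\bar\gamma\rangle\le|\mu_0|_2\,|\bar\gamma|_2 .
\]
Set $\delta=\epsilon^{1/(2J+4)}$.

Suppose first that $\operatorname{Var}_\pi(\gamma)\le\delta^3$. The coordinates $\gamma_x$ with $\pi_x>\delta$ are then within $2\delta$ of each other. Summing over the possible sets of such coordinates shows that these pairs $(\pi,\gamma)$ have volume at most $8^k\delta^{k-1}$.

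Now fix a pair with $\operatorname{Var}_\pi(\gamma)>\delta^3$. Let $\varrho_0=|\mu_0|_2$, and let $\varrho_j$ be the distance from $\mu_j$ to the span of $\mu_0,\dots,\mu_{j-1}$. Revealing $\mu_1,\dots,\mu_j$ reveals $\bar Q$ only on that span. Conditionally on them, $\mu_{j+1}$ is therefore a fixed vector plus $\varrho_j$ times a standard Gaussian vector in $\mathcal H$. The standard normal density is less than $1/2$, so conditionally
\begin{align*}
\Pr[\varrho_{j+1}\le\delta\varrho_j]&\le\delta^{k-j-2}\le\delta^{k-J}&&(0\le j\le J-2),\\
\Pr\big[|\langle\mu_{j+1},\bar\gamma\rangle-\mathrm{cov}^*_{j+1}|\le\epsilon\big]&\le\frac{\epsilon}{\varrho_j|\bar\gamma|_2}&&(0\le j\le J-1).
\end{align*}
As long as no event of the first kind has occurred, $\varrho_j|\bar\gamma|_2\ge\delta^{j+3}\ge\delta^{J+2}$. The volume in the lemma is thus at most
\[
e^{Ck^2}\big(8^k\delta^{k-1}+J\delta^{k-J}+(\epsilon\delta^{-J-2})^J\big).
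\]
The last term in the parentheses equals $\epsilon^{J/2}$, and $\delta^{k-J}\le\epsilon^{J/2}$ because $k\ge k_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}

Every word of length $n$ and positive probability has $\Pb_*$-probability at least $e^{-Cn}$. So $\Lambda_{n,k}\le Cn$, which proves the claim for all $k>n$ when $n$ is large. Assume from now on that $k_0\le k\le n$ and $\ell\le n$.

Define
\[
\varpi(\theta)=\prod_{x,x'}Q(x,x')^{-1/2}\prod_{x,y}G(x,y)^{-1/2},\qquad
U_k(w)=\sum_x\int_{\Theta_k}\Pb_{x,\theta}(w)\varpi(\theta)\,d\theta .
\]
Expand $\Pb_{x,\theta}(w)$ over hidden paths. For each path, apply Lemma~\ref{lem:cited}(b) to every row of $Q$ and $G$. This gives the classical product bound \citep{ln94,gb03}
\begin{equation}\label{eq:kt}
\max_{x,\theta}\Pb_{x,\theta}(w)\le(2n)^{d_k/2}\,U_k(w)\qquad(|w|=n).
\end{equation}

Let $\hat m_j=(n-J)^{-1}\sum_{t\le n-J}f_tf_{t+j}$. Let $\mathcal T_n\subset\Yc^n$ be the set of words with $|\hat m_j-m_j^*|\le n^{-1/4}$ for $0\le j\le J$. By the law of the iterated logarithm for finite irreducible Markov chains, almost surely $Y_{1:n}\in\mathcal T_n$ for all large $n$. We now bound $U_k(\mathcal T_n)$.

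Call $\theta$ \emph{fast} if some column of $Q$ has all its entries at least $n^{-1/8}$. The other parameters have a small entry in each of the first $k-1$ columns, so their volume is at most $(kn^{-1/8})^{k-1}\le e^{k^2}n^{-J/8}$.

For fast $\theta$, the matrix $Q$ contracts total variation by the factor $1-n^{-1/8}$. Under $\Pb_{x,\theta}$, consider the Doob martingale of $(n-J)\hat m_j$ in the filtration of states and symbols. Its increments are $O(J+n^{1/8})$, and its mean is within $n^{1/8}$ of $(n-J)m_j(\theta)$. Azuma's inequality gives
\[
\Pb_{x,\theta}\big(|\hat m_j-m_j(\theta)|>n^{-1/4}\big)\le2e^{-cn^{1/4}} .
\]
Hence $\Pb_{x,\theta}(\mathcal T_n)\le2e^{-cn^{1/4}}$, unless $|m_j(\theta)-m_j^*|\le2n^{-1/4}$ for all $0\le j\le J$. In the latter case $\theta$ belongs to the set of Lemma~\ref{lem:vol} with $\epsilon=6n^{-1/4}$.

So $\Pb_{x,\theta}(\mathcal T_n)\le2e^{-cn^{1/4}}$ outside a set of volume at most $e^{Ck^2}n^{-J/8}$. By H\"older's inequality, for large $n$,
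\[
U_k(\mathcal T_n)\le e^{Ck^2}n^{-J/24}\Big(\int\varpi^{3/2}\,d\theta\Big)^{2/3}.
\]
The Dirichlet integral and Stirling's formula give
\[
\int\varpi^{3/2}\,d\theta
=\Big(\frac{\Gamma(1/4)^k}{\Gamma(k/4)}\cdot\frac{\Gamma(1/4)^\ell}{\Gamma(\ell/4)}\Big)^k
\le\exp\big(Ck^2-\tfrac14k^2\log k\big).
\]
If $\Lambda_{n,k}\ge\frac12(d_k-d_{k_*})\log n$, then \eqref{eq:kt} gives $\Pb_*(Y_{1:n})\le2^{d_k/2}n^{d_{k_*}/2}U_k(Y_{1:n})$. The probability that this happens for some $k\in[k_0,n]$ while $Y_{1:n}\in\mathcal T_n$ is therefore at most
\[
n^{d_{k_*}/2-J/24}\sum_{k\ge k_0}\exp\big(Ck^2-\tfrac16k^2\log k\big)=O(n^{-2}).
\]
The Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bic}}

Proposition~\ref{prop:large} gives \eqref{eq:prefer} for all $k\ge k_0$ simultaneously, eventually almost surely. Corollary~\ref{cor:bounded}, with $\bar k=k_0$, $f(k)=d_k$ and $\omega_n=\frac12\log n$, handles the remaining orders. \qed

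\section{Auxiliary Lemmas}

The first lemma is the usual construction of a probabilistic polynomial for a conjunction \citep{tarui,abfr}, with the randomness fixed.

\begin{lemma}\label{lem:isolate}
Let $\mathcal X\subset[K]^m$, where $m\le n$ and $|\mathcal X|\le n^C$, and let $\mathbf a^\circ\in\mathcal X$. There is a polynomial of size $O((\log n)^3)$ in the variables $1\{a_i=a_i^\circ\}$ that equals $1\{\mathbf a=\mathbf a^\circ\}$ for all $\mathbf a\in\mathcal X$.
\end{lemma}

\begin{proof}
Suppose that $\mathbf a$ and $\mathbf a^\circ$ differ in $d$ positions, with $2^h\le d<2^{h+1}$. Choose $B\subset[m]$ by keeping each index independently with probability $2^{-h-1}$. It contains exactly one of these positions with probability $d\,2^{-h-1}(1-2^{-h-1})^{d-1}\ge1/8$. Draw $O(\log n)$ sets for each $0\le h\le\log_2m$. By a union bound, there is a family of $O((\log n)^2)$ sets that contains such a $B$ for every $\mathbf a\in\mathcal X\setminus\{\mathbf a^\circ\}$. The required polynomial is the product over this family,
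\[
\prod_B\Big(1-\sum_{i\in B}\big(1-1\{a_i=a_i^\circ\}\big)\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
Fix $0<c<c'<C$ and $r\le k$. For every $q\ge1$ there are polynomials of size $O(q)$ that approximate, within $e^{-q}$:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item the function equal to $1$ on $[0,c]$ and to $0$ on $[c',C]$;
\item the map $V\mapsto V^+$ on $r\times k$ matrices whose $r$ singular values lie in $[c,C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the Weierstrass theorem gives a fixed polynomial $f$ with values in $[2/3,1]$ on the first interval and in $[0,1/3]$ on the second. By Hoeffding's inequality, $\sum_{i>m/2}\binom mif^i(1-f)^{m-i}$ works for some $m=O(q)$. For (b), keep $O(q)$ terms of the geometric series $V^+=C^{-2}V^\top\sum_{i\ge0}(I-C^{-2}VV^\top)^i$.
\end{proof}

\begin{lemma}[Barycentric spanner]\label{lem:span}
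Let $\mathcal V$ be a $d$-dimensional space of real functions on a finite set $S$. There are $\theta_1,\dots,\theta_d\in S$ such that $\max_S|f|\le\sum_i|f(\theta_i)|$ for all $f\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $\Phi:S\to\Rb^d$ list a basis of $\mathcal V$. Choose the points to maximize $|\det(\Phi(\theta_1),\dots,\Phi(\theta_d))|$. By Cramer's rule, each $\Phi(\theta)$ is a combination of the $\Phi(\theta_i)$ with coefficients in $[-1,1]$.
\end{proof}

We use the following two published results without proof.

\begin{lemma}\label{lem:cited}
\leavevmode
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item \emph{(\L ojasiewicz inequality; \citealp[Corollary 2.6.7]{bcr}.)} Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $g$ vanishes wherever $f$ does. Then $|g|^m\le C|f|$ for some integer $m\ge1$ and some constant $C$.
\item \emph{(Multinomial coding inequality; \citealp{dmpw}.)} Let $t_1,\dots,t_m$ be nonnegative integers with sum $t$. With $p$ ranging over the probability simplex and $dp=dp_1\cdots dp_{m-1}$,
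\[
\max_p\prod_ip_i^{t_i}
\le\frac{\Gamma(t+m/2)}{\Gamma(1/2)^{m-1}\,\Gamma(t+1/2)}\int\prod_ip_i^{t_i-1/2}\,dp .
\]
The factor before the integral is at most $(t+m/2)^{(m-1)/2}$.
\end{enumerate}
\end{lemma}

\end{document}
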